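\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\brox}{brox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathbb B}

\begin{document}
\title{A short convergence proof for the ball-proximal point method\\ on Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ball-proximal point method minimizes a convex function over a ball around the current iterate and moves to a minimizer. Babu, Ferreira, Prudente, Yao and Zhao proved that, on a Hadamard manifold, nonsummable radii force the objective values to converge to the infimum, and the iterates to converge to a solution whenever there is one. We derive this theorem from one elementary lemma and one telescoping sum. The proof uses no subgradients, multipliers or constraint qualification, and it does not distinguish between attained and unattained infima when treating the values. The same lemma yields the complexity bounds of those authors. A separate short argument shows that, when a solution exists, nonsummable radii in fact give finite termination.
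\end{abstract}

\noindent{\bf Keywords:} ball-proximal point method, asymptotic convergence, finite termination, Hadamard manifolds.

\medskip
\noindent{\bf AMS subject classification:} 90C25, 90C48, 65K05.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Let $\M$ be a finite-dimensional Hadamard manifold and let $f\colon\M\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and geodesically convex. We are concerned with the problem
\begin{equation}\label{eq:problem}
\min_{p\in\M} f(p),
\end{equation}
whose infimum and (possibly empty) solution set are denoted by $f^*$ and $\Omega^*$.

The proximal point method \cite{Rockafellar}, carried over to this setting in \cite{FerreiraOliveira}, keeps each step short by a quadratic penalty. The ball-proximal, or broximal, method uses a constraint instead: $p_{k+1}$ minimizes $f$ over the closed ball with centre $p_k$ and radius $t_k$. In Euclidean space this iteration was analysed by Carmon et al.\ \cite[Appendix~A]{Carmon} and by Gruntkowska et al.\ \cite{GLRR}. Its Riemannian version, RB-PPM, was studied by Babu, Ferreira, Prudente, Yao and Zhao \cite{BFPYZ}. Their convergence theorem \cite[Theorem~22]{BFPYZ} says that if $\sum_k t_k=+\infty$, then $f(p_k)\to f^*$, and $p_k$ converges to a point of $\Omega^*$ when this set is nonempty.

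The proof in \cite{BFPYZ} develops relative interiors on manifolds, applies a subdifferential sum rule to obtain KKT multipliers, proves that the scaled multipliers are monotone, and then treats $\Omega^*=\varnothing$ and $\Omega^*\neq\varnothing$ by different arguments. Two later works address the same question in linear spaces. Richt\'arik and Li \cite{RichtarikLi} prove the Euclidean theorem with the stronger conclusion of finite termination. They obtain the decrease of distances from a radial subgradient, and their convergence analysis draws on the rectifiability of self-contracted curves \cite{DDDL}. Richt\'arik and Qian \cite[Theorem~3.1]{RichtarikQian}, studying a linearized method in normed spaces, give a short weighted telescoping argument that also applies to exact ball steps. That argument controls the values but not the iterates.

The purpose of this note is to prove the whole theorem directly from the definition of a step. Our contributions are the following.

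\begin{itemize}
\item We prove \cite[Theorem~22]{BFPYZ} from a single observation: \emph{a point that is better than $p_{k+1}$ lies outside the current ball}. The complete proof consists of Lemma~\ref{le:step} and Theorem~\ref{th:main}. It needs no subdifferential calculus, rectifiability theorem, auxiliary weights or infinite products. The standing assumptions $f^*>-\infty$ and $\operatorname{ri}(\dom f)\neq\varnothing$ of \cite{BFPYZ} are not used.

\item We check that nothing is lost on this route, by recovering the complexity results \cite[Theorems~18--21]{BFPYZ}.

\item We extend the finite termination result of \cite{RichtarikLi} to Hadamard manifolds, with a self-contained proof. The convergence proof does not depend on this item or the preceding one.
\end{itemize}

The two comparisons behind Lemma~\ref{le:step} are not new. In Euclidean space, with a minimizer as the reference point, both are in \cite[Appendix~A]{Carmon}, which is the closest antecedent of our argument. For the first, see also \cite[Theorem~3.1]{RichtarikLi} and, for repeated ball minimization on manifolds, \cite[Section~2]{CMB}. The second is used for proximal steps in CAT(0) spaces in \cite[Proposition~4.6]{Ohta}, and the resulting Euclidean inequality for a general reference point is derived through subgradients in \cite[Theorem~2.3]{RichtarikLi}. What we add is that these comparisons, made against any point that is better than all the iterates, already prove the full Riemannian theorem.

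Section~\ref{sec:notation} lists the textbook facts that we use. Section~\ref{sec:map} contains the lemma on a single step. Section~\ref{sec:method} proves the convergence theorem and then the two supplements, and Section~\ref{sec:final} comments on the scope of the argument.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and terminology}\label{sec:notation}

We write $d$ for the Riemannian distance and $\B(p,t):=\{q\in\M: d(p,q)\le t\}$. These balls are compact by the Hopf--Rinow theorem. The inverse of $\exp_p$ is $\log_p$, so that $\|\log_pq\|=d(p,q)$, and $\gamma_{pq}(s):=\exp_p(s\log_pq)$, $s\in[0,1]$, is the geodesic from $p$ to $q$. Convexity of $f$ means that
\[
f(\gamma_{pq}(s))\le(1-s)f(p)+sf(q),\qquad p,q\in\dom f,\quad s\in[0,1],
\]
where $\dom f:=\{p: f(p)<+\infty\}$. For all $x,y,z\in\M$ we have the first variation formula and the comparison law of cosines (see \cite{Sakai}):
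\begin{gather}
\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}d^2(x,\gamma_{yz}(s))=-2\langle\log_yx,\log_yz\rangle, \label{eq:var}\\
d^2(x,z)\ge d^2(y,x)+d^2(y,z)-2\langle\log_yx,\log_yz\rangle=\|\log_yx-\log_yz\|^2. \label{eq:cos}
\end{gather}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The ball-proximal map}\label{sec:map}

For $p\in\dom f$ and $t>0$, set
\[
\brox_f^t(p):=\arg\min\{f(x): x\in\B(p,t)\}.
\]
By compactness and lower semicontinuity, this is a nonempty subset of $\dom f$. The following lemma compares a step with any better point.

\begin{lemma}\label{le:step}
Let $p_+\in\brox_f^t(p)$, and let $q\in\M$ satisfy $f(q)<f(p_+)$. Then $d(p,p_+)=t<d(p,q)$, and
\begin{gather}
t\,\bigl(f(p)-f(q)\bigr)\le d(p,q)\,\bigl(f(p)-f(p_+)\bigr), \label{eq:value}\\
d^2(p_+,q)\le d^2(p,q)-t^2. \label{eq:dist}
\end{gather}
\end{lemma}

\begin{proof}
Every point with value below $f(p_+)$ lies outside $\B(p,t)$. In particular $\lambda:=t/d(p,q)<1$. The point $\gamma_{pq}(\lambda)$ belongs to the ball, so $f(p_+)\le(1-\lambda)f(p)+\lambda f(q)$, which is \eqref{eq:value}.

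By convexity, $\gamma_{p_+q}(s)$ also has value below $f(p_+)$ for $0<s\le1$. For these $s$, the function $h(s):=d^2(p,\gamma_{p_+q}(s))$ therefore satisfies $h(s)>t^2\ge h(0)$. Hence $h(0)=t^2$ and $h'(0)\ge0$. By \eqref{eq:var} and \eqref{eq:cos}, $d^2(p,q)\ge h(0)+d^2(p_+,q)+h'(0)$, and \eqref{eq:dist} follows.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The ball-proximal point method}\label{sec:method}

We now state the method for problem \eqref{eq:problem}.

\begin{algo}[RB-PPM]\leavevmode
\begin{description}
\item[Step 0.] Choose $p_0\in\dom f$ and positive radii $\{t_k\}_{k\ge0}$. Set $k=0$.
\item[Step 1.] If $p_k\in\brox_f^{t_k}(p_k)$, stop and put $p_j:=p_k$ for all $j>k$.
\item[Step 2.] Otherwise choose any $p_{k+1}\in\brox_f^{t_k}(p_k)$, increase $k$ by one, and return to Step~1.
\end{description}
\end{algo}

Throughout, $\{p_k\}$ is a sequence generated in this way. The values $f(p_k)$ are nonincreasing, because each ball contains its centre. The method stops exactly when $p_k\in\Omega^*$: a minimizer passes the test in Step~1, and by Lemma~\ref{le:step} a nonoptimal broximal point lies at distance $t_k$ from the centre.

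\begin{remark}
In \cite{BFPYZ} the stopping test is written $p_{k+1}=p_k$ and is interpreted as the fixed-point condition of Step~1. This interpretation is needed for the convergence of the iterates, since otherwise $f\equiv0$ on $\mathbb R$, $t_k\equiv1$, $p_k=k$ would be a counterexample. It affects neither the values $f(p_k)$ nor the first time at which $\Omega^*$ is reached.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Asymptotic convergence analysis}

We can already prove the main result, \cite[Theorem~22]{BFPYZ}. The case $f^*=-\infty$ is allowed.

\begin{theorem}\label{th:main}
If $\sum_{k=0}^\infty t_k=+\infty$, then $f(p_k)\to f^*$. If moreover $\Omega^*\ne\varnothing$, then $\{p_k\}$ converges to a point of $\Omega^*$.
\end{theorem}

\begin{proof}
We may assume that no iterate is a minimizer, since otherwise the sequence stops there. Let $\ell:=\lim_kf(p_k)$ and $W:=\{q\in\M: f(q)<f(p_k)\text{ for all }k\}$, so that $\Omega^*\subset W$. By \eqref{eq:dist}, the distance $d(p_k,q)$ is nonincreasing in $k$ for each $q\in W$.

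Suppose that $f(q)<\ell$ for some $q$. Then $q\in W$, and \eqref{eq:value} gives
\[
t_k\bigl(\ell-f(q)\bigr)\le d(p_0,q)\bigl(f(p_k)-f(p_{k+1})\bigr),\qquad k\ge0.
\]
The right-hand sides add up to $d(p_0,q)(f(p_0)-\ell)<+\infty$, which contradicts $\sum_kt_k=+\infty$. Hence $\ell=f^*$.

If $\Omega^*\ne\varnothing$, then $W\ne\varnothing$, so $\{p_k\}$ is bounded and has a cluster point $p_*$. Lower semicontinuity gives $f(p_*)\le\ell=f^*$, so $p_*\in\Omega^*\subset W$. Thus $d(p_k,p_*)$ is nonincreasing and has a subsequence tending to zero. Therefore $p_k\to p_*$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Iteration complexity analysis}

Taking for $q$ a nearest minimizer turns Lemma~\ref{le:step} into explicit bounds. The three items below are Theorems~18, 20 and~21 of \cite{BFPYZ}.

\begin{theorem}\label{th:rates}
Assume that $\Omega^*\ne\varnothing$ and $p_0\notin\Omega^*$. Put $D:=\dist(p_0,\Omega^*)$ and $\Delta_k:=f(p_k)-f^*$, and let $K\ge1$.
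\begin{enumerate}
\item If $\sum_{k<K}t_k^2\ge D^2$, then $p_K\in\Omega^*$. For $t_k\equiv t$, at most $\lceil D^2/t^2\rceil$ steps are needed.
\item $\displaystyle \Delta_K\le\Delta_0\prod_{k<K}\frac{D}{D+t_k}$.
\item If $t_k\equiv t$, then $\displaystyle\Delta_K\le\min\Bigl\{\frac Dt,\ \frac{D^3}{(2D+t)t^2}\Bigr\}\frac{\Delta_0}{K}$.
\end{enumerate}
\end{theorem}

\begin{proof}
All three statements hold if $p_K\in\Omega^*$, so assume that $p_K\notin\Omega^*$. Since $\Omega^*$ is closed, there is $q\in\Omega^*$ with $d(p_0,q)=D$. Lemma~\ref{le:step} applies to this $q$ at every step $k<K$. Adding the inequalities \eqref{eq:dist} gives $\sum_{k<K}t_k^2\le D^2-d^2(p_K,q)<D^2$, which proves~(i).

We also have $t_k<d(p_k,q)\le D$, so \eqref{eq:value} gives
\[
\Delta_{k+1}\le(1-t_k/D)\,\Delta_k,\qquad k<K.
\]
Since $1-t_k/D\le D/(D+t_k)$, this proves~(ii).

For (iii), put $a:=t/D\in(0,1)$. The binomial theorem gives $Ka(1-a)^{K-1}\le1$, whence $K\Delta_K/\Delta_0\le(1-a)/a$. The last quantity is at most $1/a$. It is also at most $1/((2+a)a^2)$, because $a(1-a)(2+a)\le3/4$.
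\end{proof}

The remaining estimate, \cite[Theorem~19]{BFPYZ}, has subgradients in its statement. Recall that $s\in\partial f(p)$ means $f(y)\ge f(p)+\langle s,\log_py\rangle$ for all $y\in\M$. We obtain the multipliers from the classical value-function argument in one real variable, and then estimate them as in \cite{BFPYZ,GLRR}.

\begin{theorem}\label{th:subgrad}
There are numbers $\theta_k\ge0$, with $\theta_k=0$ whenever $p_{k+1}\in\Omega^*$, such that
\[
s_{k+1}:=\theta_k\log_{p_{k+1}}p_k\in\partial f(p_{k+1}),\qquad k\ge0.
\]
For any such choice, $\{\|s_k\|\}_{k\ge1}$ is nonincreasing and, for all $K\ge1$,
\[
\|s_K\|\sum_{k<K}t_k\le\sum_{k<K}t_k\|s_{k+1}\|\le f(p_0)-f^*.
\]
\end{theorem}

\begin{proof}
If $p_{k+1}\in\Omega^*$, then $0\in\partial f(p_{k+1})$. Otherwise $d(p_k,p_{k+1})=t_k$ by Lemma~\ref{le:step}. The function $\varphi(r):=\min_{\B(p_k,r)}f$ is finite and nonincreasing on $[0,+\infty)$. It is convex, because $f$ and $d(p_k,\cdot)$ are convex. Let $-\sigma\le0$ be its right derivative at $t_k$. For $y\in\dom f$, $\lambda\in(0,1]$ and $x:=\gamma_{p_{k+1}y}(\lambda)$, we have
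\[
\lambda\bigl(f(y)-f(p_{k+1})\bigr)\ge f(x)-f(p_{k+1})\ge\varphi(d(p_k,x))-\varphi(t_k)\ge-\sigma\bigl(d(p_k,x)-t_k\bigr).
\]
Divide by $\lambda$ and let $\lambda\downarrow0$. By \eqref{eq:var}, the right-hand side tends to $(\sigma/t_k)\langle\log_{p_{k+1}}p_k,\log_{p_{k+1}}y\rangle$, so we may take $\theta_k=\sigma/t_k$.

For any admissible choice, either $s_{k+1}=0$ or $d(p_k,p_{k+1})=t_k$. The subgradient inequalities at $p_{k+1}$ and at $p_k$ therefore give
\[
t_k\|s_{k+1}\|\le f(p_k)-f(p_{k+1})\quad(k\ge0),\qquad f(p_k)-f(p_{k+1})\le t_k\|s_k\|\quad(k\ge1).
\]
Together they give the monotonicity, and summing the first completes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Finite termination for nonsummable radii}

The second assertion of Theorem~\ref{th:main} can be strengthened; for $\M=\mathbb R^n$ this is due to Richt\'arik and Li \cite[Section~4]{RichtarikLi}. The proof below is a discrete form of the length argument for self-contracted curves, which goes back to Manselli and Pucci \cite{ManselliPucci}, was developed in \cite{DDDL}, and was extended to manifolds in \cite{DDDR,Ohta}. We do not invoke the results of those papers.

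\begin{theorem}\label{th:finite}
If $\sum_{k=0}^\infty t_k=+\infty$ and $\Omega^*\ne\varnothing$, then $p_k\in\Omega^*$ for some $k$.
\end{theorem}

\begin{proof}
Suppose that no iterate is optimal, and fix $q\in\Omega^*$. By Lemma~\ref{le:step}, the values $f(p_k)$ decrease strictly, $d(p_k,p_{k+1})=t_k$, and $d(p_k,q)\le d(p_0,q)$. Applying the lemma again, with $p_j$ in place of $q$, gives
\begin{equation}\label{eq:self}
d(p_k,p_j)\ge t_k\quad(k<j),\qquad d(p_i,p_j)\le d(p_k,p_j)\quad(k<i<j).
\end{equation}
Let $n:=\dim\M$ and $\delta:=1/(2n+2)$. Choose a finite set $Z$ such that every point of $\B(q,d(p_0,q)+1)$ is within distance $\delta$ of $Z$.

Fix $k$ and consider the unit vectors $u_j:=\log_{p_k}p_j/d(p_k,p_j)$, $j>k$. By \eqref{eq:cos} and \eqref{eq:self}, their pairwise inner products are nonnegative. By Carath\'eodory's theorem, each point of their convex hull is a convex combination of at most $n+1$ of them. If the weights are $\lambda_i$, its squared norm is thus at least $\sum_i\lambda_i^2\ge2\delta$. Consequently the element $v$ of least norm in the closed convex hull satisfies
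\[
\|v\|\le1,\qquad\langle v,u_j\rangle\ge\|v\|^2\ge2\delta\quad(j>k).
\]
Take $z\in Z$ within distance $\delta$ of $\exp_{p_k}(-v)$. By \eqref{eq:cos}, $\|\log_{p_k}z+v\|\le\delta$, so $\langle\log_{p_k}z,u_j\rangle\le-\delta$. Using \eqref{eq:cos} and \eqref{eq:self} once more, we obtain
\begin{equation}\label{eq:gain}
d^2(z,p_j)\ge d^2(z,p_k)+2\delta\,d(p_k,p_j)\ge d^2(z,p_k)+2\delta t_k,\qquad j>k.
\end{equation}

Now set $\Phi_k:=\sum_{z\in Z}\inf_{j\ge k}d^2(z,p_j)$. Each summand is bounded and nondecreasing in $k$, and \eqref{eq:gain} gives $\Phi_{k+1}\ge\Phi_k+2\delta t_k$. Hence $\sum_kt_k<+\infty$, a contradiction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Final remarks}\label{sec:final}

The proof of Theorem~\ref{th:main} uses the smooth structure only to obtain \eqref{eq:dist}, and even there it can be avoided. In a CAT(0) space, the function $h$ of Lemma~\ref{le:step} satisfies
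\[
t^2<h(s)\le(1-s)t^2+s\,d^2(p,q)-s(1-s)\,d^2(p_+,q),\qquad0<s\le1.
\]
Subtracting $(1-s)t^2$, dividing by $s$ and letting $s\downarrow0$ gives \eqref{eq:dist}. Hence Theorems~\ref{th:main} and~\ref{th:rates} hold, with the same proofs, in every CAT(0) space whose closed balls are compact. Theorems~\ref{th:subgrad} and~\ref{th:finite} use tangent spaces, and we claim them only for manifolds.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
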